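# Convergence of ODE-Based Samplers in Decentralized Diffusion Models under $L^2$ Errors: One Extra Coordinate Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic diffusion samplers converge when the learned score is accurate in $L^2$, the norm that training controls. Existing guarantees for deterministic ODE-based samplers also need uniform accuracy or control of the network's derivatives. We show that one additional scalar state variable removes these requirements.

We lift the probability flow ODE from $\mathbb R^d$ to $\mathbb R^{d+1}$ and give an explicit, deterministic, invertible discretization. For any data law with finite second moment and any measurable network with $L^2$ error $\varepsilon$, its total variation error after $N$ steps is $\tilde O(\sqrt d\,\varepsilon+d^{3/2}/N)$. The bound extends to randomly routed experts and does not depend on their number. For bounded data we also obtain Wasserstein-2 convergence to the data law with polynomial constants, and convergence of trajectories to the exact probability flow.

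The extra coordinate is necessary among samplers built from real-analytic operations. Every such sampler with a $d$-dimensional seed and at most $e^{cd}$ network calls fails in Wasserstein distance for some target and some network with $L^2$ error at most $e^{-cd}$.

## 1 Introduction

The probability flow ODE (PF-ODE) [2] turns a Gaussian seed into a sample by a deterministic transport. In a decentralized diffusion model [3], its velocity field is assembled by a router from experts trained on separate parts of the data. Tang et al. [1] proved that the randomly routed Euler sampler has Wasserstein-2 error $O(N^{-1/2}+\varepsilon)$. Their bound measures $\varepsilon$ in $L^\infty$, and its constant grows exponentially as the truncation time decreases. They identify convergence under $L^2$ errors as a fundamental open problem for diffusion models in general, and they also ask how to handle the singularity at the data end.

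The difficulty is already present with one expert. The density transported by an ODE changes according to the divergence of the velocity, which an $L^2$ bound does not control. A small error can push the sampler into a set of negligible training probability, where the network may be arbitrarily wrong. The known remedies are to inject fresh noise or to assume more about the network. This leaves a basic question: *can a fixed deterministic ODE solver, using polynomially many network calls, converge for every network that is accurate in $L^2$?*

We answer this question. For solvers built from analytic operations, the answer is no in dimension $d$ and yes in dimension $d+1$. Our contributions are the following.

- **A decomposition of the velocity field.** We add a scalar $w$ to the state and write the lifted velocity as a sum of fields, each of which leaves its own query point fixed. Derivatives of the network then never enter the evolution of the density.

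- **Convergence from training losses.** The resulting sampler has total variation (TV) error $\tilde O(\sqrt d\,\varepsilon+d^{3/2}/N)$, with only logarithmic dependence on the truncation time (Theorem 1). It uses $\tilde O(d)$ calls per step and needs no regularity of the network. Its trajectories converge to those of the exact PF-ODE (Theorem 2).

- **Necessity of the extra coordinate.** No analytic sampler with a $d$-dimensional seed has such a guarantee, in TV for any number of calls, or in $W_2$ for up to $e^{cd}$ calls (Theorem 3). This covers DDIM and all explicit Runge–Kutta and multistep solvers on fixed grids.

## 2 Related Work

### 2.1 Convergence of SDE-based Samplers

Polynomial guarantees under $L^2$ error are known for samplers that draw fresh noise at each step [4, 5, 6]. Wang and Zhang [7] determine the optimal number of calls for randomized samplers on smoothed bounded data. They perturb query points with fresh Gaussian vectors and estimate derivatives by polynomial fitting. We also use perturbed queries, but all our perturbations come from one scalar that is never resampled.

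### 2.2 Convergence of ODE-based Samplers

Chen et al. [8] handle $L^2$ errors by adding a stochastic corrector. Benton et al. [9] obtain $W_2$ bounds that are exponential in the integrated Lipschitz constant of the network. Huang et al. [10] use an $L^1$ estimate for the continuity equation, with bounds on two derivatives of the network. Our Lemma 4 is an estimate of that type.

The closest result is due to Li et al. [11]. For the Euler-type sampler they prove
$$\mathrm{TV}\le\tilde O\big(d/N+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jacobi}\big)\qquad\text{when }N\ge\tilde\Omega(d^2).$$
They also show, by rounding the output to a lattice, that this sampler needs more than score accuracy. Theorem 1 keeps the factor $\sqrt d$ and removes the Jacobian term, at a higher polynomial cost. Theorem 3 extends their obstruction to all analytic samplers and to Wasserstein distance. Other limitations of score matching are studied in [12, 13].

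Several ingredients have earlier sources. Extra coordinates were used for expressivity in [14], and invertible shear updates appear in [15, 16]. Our finite-difference weights are classical [17]. The hard distribution in Theorem 3 combines the random codebooks of Xun and Price [18] with blockwise hiding, as used by Kou and Wang [19].

### 2.3 Decentralized Diffusion Models

The posterior-weighted decomposition of the velocity is used in [1, 3]. Tang et al. [1] treat sampled routing as martingale noise, and we follow them on this point in Theorem 2. Our assumptions ask each expert to be accurate only on its own noised data, and the router only in cross-entropy.

## 3 Notations and Preliminaries

Throughout, $C$ is an absolute constant, $\gamma$ is the standard normal density on $\mathbb R$, and $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^d$. A *network* is any Borel map $\hat s(x,t)\in\mathbb R^d$. The notation $\tilde O$ hides logarithmic factors.

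### 3.1 Mixture Representation of Data Distributions

Let $X_0\sim p_0=\sum_{l=1}^L\pi_lp_0^l$ and $X_t=X_0+\sqrt t\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_0$. Write $p_t$ and $p_t^l$ for the noised densities, and $s$ and $s^l$ for their scores. With posterior weights $a^l=\pi_lp_t^l/p_t$, we have $s=\sum_la^ls^l$.

The variance-preserving process of [1] reduces to this form after dividing the state by its signal coefficient and changing time.

### 3.2 Reverse Process and Time Interval Truncation

The PF-ODE is $\frac{d}{dt}X(t)=-\frac12s(X(t),t)$, run from $t=T$ down to $t=\delta$. We assume $\Lambda:=\log(T/\delta)\ge1$ and set
$$\kappa=\Lambda/N,\qquad t_k=Te^{-k\kappa},\qquad \tau_k=(t_k-t_{k+1})/2 .$$

### 3.3 Sampling Dynamics and Algorithms

Fix
$$m=\lceil\log(3dN)\rceil,\quad \eta=\frac1{200m^2},\quad J=\{\pm1,\dots,\pm m\},\quad c_j=(-1)^{j+1}\binom{2m}{m+j}\Big/\binom{2m}{m}.$$
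Note that $|c_j|\le1$.

**Definition 1 (Lifted Velocity Field).** At noise level $t$, let $r=\eta\sqrt t$. For each $i\le d$ and $j\in J$, define two query maps $Y$ and vector fields $W$ on $\mathbb R^{d+1}\ni(x,w)$:
$$\begin{aligned}
\text{shear:}\quad&Y=x+jrw\,\mathbf e_i,&W&=c_j\Big(\partial_{x_i}-\frac1{jr}\partial_w\Big),\\
\text{dilation:}\quad&Y=x+jr\,\mathbf e_i,&W&=\frac{c_j}{jr}\,w\,\partial_w .
\end{aligned}$$
Let $\mathcal B_i$ index the $4m$ pairs $(Y_\alpha,W_\alpha)$ belonging to coordinate $i$. The lifted reverse-time velocity is $\frac12\sum_i\sum_{\alpha\in\mathcal B_i}\hat s_i(Y_\alpha)W_\alpha$. In coordinates,
$$\dot x_i=\frac12\sum_jc_j\,\hat s_i(x+jrw\mathbf e_i),\qquad 
\dot w=\frac12\sum_{i,j}\frac{c_j}{jr}\big[w\,\hat s_i(x+jr\mathbf e_i)-\hat s_i(x+jrw\mathbf e_i)\big].$$

Each $Y_\alpha$ is constant along $W_\alpha$. The divergence of the lifted field is therefore the finite difference $\frac12\sum_{i,j}\frac{c_j}{jr}\hat s_i(x+jr\mathbf e_i)$. If every $\hat s_i$ is a polynomial of degree less than $2m$ in $x_i$, the system is exactly $\dot x=\frac12\hat s$, $\dot w=0$.

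**Definition 2 (Lifted Sampler).** Draw $(x_0,w_0)\sim\mathcal N(0,TI_d)\otimes\gamma$. In step $k=0,\dots,N-1$, put $r=\eta\sqrt{t_k}$ and do the following for $i=1,\dots,d$.

1. For each $j\in J$ in turn, call $g=\hat s_i(x+jrw\mathbf e_i,t_k)$ and set
$$x_i\leftarrow x_i+\tau_kc_jg,\qquad w\leftarrow w-\tau_kc_jg/(jr).$$
2. For each $j\in J$ in turn, call $g=\hat s_i(x+jr\mathbf e_i,t_k)$ and set
$$w\leftarrow w\exp\big(\tau_kc_jg/(jr)\big).$$

We write $(x_k,w_k)$ for the state after $k$ steps; the subscript $i$ always denotes a coordinate. Each update is the exact flow of one summand of the lifted field. It can be undone by repeating the same call.

**Definition 3 (Analytic Sampler).** An analytic sampler with seed dimension $D$ consists of noise levels $u_1,\dots,u_Q>0$, with repetitions allowed, and real-analytic maps $G_1,\dots,G_Q,G$. It draws $z\sim\mathcal N(0,I_D)$, computes
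$$g_j=\hat s\big(G_j(z,g_1,\dots,g_{j-1}),u_j\big),\qquad j=1,\dots,Q,$$
and outputs $G(z,g_1,\dots,g_Q)\in\mathbb R^d$.

Explicit ODE solvers on fixed grids are analytic with $D=d$. This remains true if they average the network over any fixed finite set of shifts. The lifted sampler is analytic with $D=d+1$.

## 4 Convergence Theory

### 4.1 Assumptions

**Assumption 1 (Second Moment).** $M_2^2:=\mathbb E|X_0|^2<\infty$.

**Assumption 2 ($L^2$ Approximation Error).** The errors
$$\varepsilon(t)^2:=t\,\mathbb E_{p_t}|\hat s-s|^2,\qquad \varepsilon:=\frac1N\sum_{k<N}\varepsilon(t_k)$$
are finite. A call at $(y,t)$ returns $\hat s_i(y,t)+\zeta_i(y,t,\omega)$. Here $\zeta_i$ is Borel, $\omega$ is drawn independently for each call, $\mathbb E_\omega\zeta_i=0$, and $\sqrt t\,|\zeta_i|\le2m$.

The quantity $\varepsilon(t)^2$ is the excess noise-prediction loss. The deterministic sampler has $\zeta=0$, and then $L^2$ accuracy is the only condition on $\hat s$. The term $\zeta$ accommodates random routing.

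**Proposition 1 (Decentralized Models).** Let $\hat a$ be a router, and let the experts satisfy $\sqrt t\,|\hat s_i^l|\le m$. Define
$$\varepsilon_y(t)^2=t\sum_l\pi_l\,\mathbb E_{p_t^l}|\hat s^l-s^l|^2,\qquad \varepsilon_a(t)^2=\mathbb E_{p_t}\mathrm{KL}(a\,\|\,\hat a).$$
Consider *weighted routing*, which returns $\hat s=\sum_l\hat a^l\hat s^l$, and *sampled routing*, which evaluates one expert $l\sim\hat a$ per call. Both satisfy Assumption 2, with
$$\varepsilon(t)\le\varepsilon_y(t)+m\sqrt{2d}\,\varepsilon_a(t).$$

*Proof.* Write $\hat s-s=\sum_la^l(\hat s^l-s^l)+\sum_l(\hat a^l-a^l)\hat s^l$. For the first sum, use Jensen's inequality and $a^lp_t=\pi_lp_t^l$. For the second, use $\sqrt t|\hat s^l|\le m\sqrt d$ and Pinsker's inequality. Sampled routing has $\zeta=\hat s^l-\hat s$. ∎

The bound on the experts can be enforced by clipping. Since $\sqrt t\,s^l=-\mathbb E[Z\mid X_t,l]$, clipping increases $\varepsilon_y$ by at most $(d\,\mathbb E(|Z_1|-m)_+^2)^{1/2}\le2\sqrt d\,e^{-m^2/4}$. The last term of (1) below absorbs this.

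### 4.2 Main Convergence Results

**Theorem 1 (Convergence under $L^2$ Error).** Under Assumptions 1 and 2, the lifted sampler satisfies
$$\mathrm{TV}\big(\mathrm{Law}(x_N,w_N),\,p_\delta\otimes\gamma\big)\le\frac{M_2}{2\sqrt T}+Cm^3\Lambda\sqrt d\,\varepsilon+Cm^7\Lambda^2\,\frac{d^{3/2}}N.\tag{1}$$
Suppose also that $p_0$ is supported in the ball of radius $R$, and let $\Pi$ be the projection onto that ball. For $N\ge2$, $T=R^2N^2$ and $\delta=R^2/(dN)$,
$$W_2\big(\mathrm{Law}(\Pi x_N),\,p_0\big)\le CR\Big(m^2d^{1/4}\sqrt\varepsilon+\frac{m^{9/2}d^{3/4}}{\sqrt N}\Big).\tag{2}$$

The same sampler works for all targets and all networks, including networks chosen with full knowledge of the sampler. By Proposition 1, the decentralized form of (1) is $\tilde O(\sqrt d\,\varepsilon_y+d\,\varepsilon_a+d^{3/2}/N)$ for every $L$, with the errors averaged over the grid.

**Theorem 2 (Trajectory-Level Convergence).** In addition to Assumption 2, suppose that $|X_0|\le R$ and $\sqrt t\,|\hat s_i|\le m$. Start the lifted sampler and the exact PF-ODE from the same point $x_0=X(T)\sim p_T$. If $\zeta=0$, then
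$$\mathbb E\max_{k\le N}|x_k-X(t_k)|\le K(d,R,T,\delta)\,m^C\big(\varepsilon+N^{-1}\big).$$
For general $\zeta$, the same bound holds with $N^{-1/2}$ in place of $N^{-1}$.

The Gaussian initialization can be coupled to this one outside an event of probability at most $R/(2\sqrt T)$.

**Theorem 3 (Impossibility in Dimension $d$).** Fix any analytic sampler with seed dimension $d$.

**(a)** Let $p_0,p_0'$ be any two data laws, and let $\delta,\epsilon>0$. For one of the two laws there is a network with $\sup_t\varepsilon(t)\le\epsilon$ whose output has TV distance at least $\frac12\mathrm{TV}(p_\delta,p'_\delta)-\epsilon$ from the corresponding noised law.

**(b)** There is an absolute $c>0$ with the following property. If $d$ is large and the sampler makes at most $e^{cd}$ calls, then there are a law $p_0$ in the ball of radius $R=\sqrt d$ and a network with $\sup_t\varepsilon(t)\le e^{-cd}$ such that
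$$\mathbb P\big(\mathrm{dist}(\text{output},\operatorname{supp}p_0)\ge R/3\big)\ge0.9 .$$
In particular, the $W_2$ error is at least $0.3R$. The same holds if the output is projected by $\Pi$.

The error $\frac12\mathrm{TV}(p_\delta,p_\delta')$ in (a) is what one gets by ignoring the network and sampling from the average of the two laws. In contrast to (b), the bound (2) gives $W_2=o(R)$ from $\tilde O(d^3)$ calls whenever $\varepsilon\le1/d$.

## 5 Proof of Main Theorems

The supporting lemmas are stated and proved in the appendices.

### 5.1 Distribution-Level Analysis: Proof of Theorem 1

We may assume $\kappa m^3\sqrt d\le1$, since otherwise (1) is trivial.

**Step 1: Normalization.** Fix step $k$ and rescale $x$ by $\sqrt{t_k}$. Then $t_k=1$, $r=\eta$, and the next level is $1-2\tau$ with $\tau\le\kappa/2$. Put
$$p=p_1,\qquad\rho=p\otimes\gamma,\qquad b=\hat s-s,\qquad \varepsilon_i=\|b_i\|_{L^2(p)} .$$
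By Cauchy–Schwarz, $\sum_i\varepsilon_i\le\sqrt d\,\varepsilon(t_k)$.

We write $\|\cdot\|_q$ for the norm of $L^q(\rho)$ and $\|\cdot\|_{L^1}$ for the Lebesgue norm. For $\alpha\in\mathcal B_i$, define
$$\mathcal A_\alpha f=\nabla\cdot(fW_\alpha),\qquad \phi_\alpha=s_i(Y_\alpha)\,\mathcal A_\alpha\rho .$$
Let $P_\alpha$ be the action of update $\alpha$ on signed densities, averaged over $\omega$. It is a contraction in $L^1$.

**Step 2: Comparison densities.** Just before update $\alpha\in\mathcal B_i$, we compare the sampler with the signed density $\rho-\tau\Phi_\alpha$, where
$$\Phi_\alpha=\sum_{i'<i}\partial_{i'}^2\rho+\sum_{\beta\in\mathcal B_i\text{ before }\alpha}\phi_\beta .$$
This function is smooth and does not involve the network. The error made by the update is
$$E_\alpha:=P_\alpha(\rho-\tau\Phi_\alpha)-(\rho-\tau\Phi_\alpha-\tau\phi_\alpha)
=[P_\alpha\rho-\rho+\tau\phi_\alpha]-\tau[P_\alpha\Phi_\alpha-\Phi_\alpha].$$

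**Step 3: Error of one update.** For fixed $\omega$, apply Lemma 4 with $g=s_i+b_i+\zeta_i$ and $\tilde g=s_i+\zeta_i$. Then average over $\omega$, using $\mathbb E_\omega\tilde g=s_i$. Hölder's inequality gives
$$\|E_\alpha\|_{L^1}\le\tau\|b_i(Y_\alpha)\|_{3/2}\Big\|\frac{\mathcal A_\alpha\rho}\rho\Big\|_3
+\tau^2\,\mathbb E_\omega\bigg[\|g(Y_\alpha)\|_{3/2}\Big(\|\tilde g(Y_\alpha)\|_6\Big\|\frac{\mathcal A_\alpha^2\rho}\rho\Big\|_6+\Big\|\frac{\mathcal A_\alpha\Phi_\alpha}\rho\Big\|_3\Big)\bigg].$$
Lemmas 1 and 2, together with $|\zeta_i|\le2m$, give
$$\|b_i(Y_\alpha)\|_{3/2}\le2\varepsilon_i,\qquad\|g(Y_\alpha)\|_{3/2}\le C(m+\varepsilon_i),\qquad\|\tilde g(Y_\alpha)\|_6\le Cm .$$
Lemma 5 bounds the remaining factors. Since $\tau m^3\sqrt d\le1$,
$$\|E_\alpha\|_{L^1}\le C\tau m^2\varepsilon_i+C\tau^2(m+\varepsilon_i)m^5\sqrt d\le C\tau m^2\varepsilon_i+C\tau^2m^6\sqrt d .$$

**Step 4: Error of one step.** After the last update of $\mathcal B_i$, replace $\sum_{\beta\in\mathcal B_i}\phi_\beta$ by $\partial_i^2\rho$. By Lemma 3, this changes the comparison density by at most $C\tau e^{-m}$ in $L^1$.

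After all $d$ coordinates, the comparison density is $\rho-\tau\Delta_x\rho$. By Lemma 1(c), it is within $Cd\tau^2$ of $p_{1-2\tau}\otimes\gamma$. Let $P^{(k)}$ denote the whole step. Summing over the $4md$ updates and using contraction,
$$\big\|P^{(k)}(p_{t_k}\otimes\gamma)-p_{t_{k+1}}\otimes\gamma\big\|_{L^1}\le C\big(\kappa m^3\sqrt d\,\varepsilon(t_k)+\kappa^2m^7d^{3/2}+\kappa de^{-m}\big).\tag{3}$$

**Step 5: Global bound.** Convexity of KL gives $\mathrm{KL}(p_T\|\mathcal N(0,TI))\le M_2^2/(2T)$. By Pinsker's inequality, the initial TV error is at most $M_2/(2\sqrt T)$. Summing (3) over $k$ and using $de^{-m}\le1/N$ proves (1).

For (2), couple $x_N$ and $X_\delta$ maximally. The map $\Pi$ is 1-Lipschitz and fixes $X_0$, so
$$W_2(\mathrm{Law}(\Pi x_N),p_0)\le2R\sqrt{\mathrm{TV}(\mathrm{Law}(x_N),p_\delta)}+\sqrt{d\delta}.$$
Now insert (1), with $\Lambda=\log(dN^3)\le3m$. ∎

### 5.2 Trajectory-Level Analysis: Proof of Theorem 2

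In this proof, $K$ denotes any quantity bounded by $K(d,R,T,\delta)\,m^C$. We may again assume $\kappa m^3\sqrt d\le1$. Otherwise $K/N\ge1$, and the bounds of Step 1 already give the result.

**Step 1: A priori bounds.** Tweedie's formula reads $s=(\mathbb E[X_0\mid X_t=x]-x)/t$. The posterior mean has space derivative $\mathrm{Cov}(X_0\mid x)/t$ and time derivative $\mathrm{Cov}(X_0,|X_0|^2-2\langle x,X_0\rangle\mid x)/(2t^2)$. On $[\delta,T]$ this gives
$$\|\nabla s\|\le K,\qquad|s|+|\partial_ts|\le K(1+|x|).$$
Hence $|X(t)|\le K(1+|x_0|)$, and the local Euler truncation error of $X$ is at most $K(1+|x_0|)/N^2$.

All calls are bounded by $K$, so $|x_k-x_0|\le K$. The event
$$\mathcal G=\{|x_0|\le R+\sqrt T(\sqrt d+2\sqrt m)\}$$
fails with probability at most $e^{-2m}$. By Cauchy–Schwarz, its complement contributes at most $K/N$ to the expected error.

**Step 2: Intermediate laws.** Section 5.1 bounds the distance between the law of each intermediate state and its comparison density. Also $\tau\|\Phi_\alpha\|_{L^1}\le K/N$. Every intermediate state in step $k$ therefore has law within TV distance $K(\varepsilon+1/N)$ of $p_{t_k}\otimes\gamma$.

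**Step 3: Local error.** Fix $k$ and $i$. Let $(x',w')$ be the state when $\mathcal B_i$ begins, let $y_j$ be the actual shear queries, and put $y_j'=x'+jrw'\mathbf e_i$. Decompose
$$\begin{aligned}
\xi_{k,i}:=\sum_jc_j\hat s_i(y_j)-s_i(x_k)
={}&\sum_jc_j(\hat s_i-s_i)(y_j)+\Big[\sum_jc_js_i(y_j')-s_i(x')\Big]\\
&+\sum_jc_j[s_i(y_j)-s_i(y_j')]+[s_i(x')-s_i(x_k)].
\end{aligned}$$
The shears precede the dilations, so $|y_j-y_j'|\le K/N$. Also $|x'-x_k|\le K/N$. The second line is thus at most $K/N$ in absolute value.

On $\mathcal G$ we have $|\xi_{k,i}|\le K$, so we may truncate each term of the first line at $K$. Each truncated term is a bounded function of one intermediate state. Under $p_{t_k}\otimes\gamma$, its mean absolute value is at most $K(\varepsilon(t_k)+e^{-m})$, by Lemmas 2 and 3. Step 2 then gives
$$\mathbb E\big[|\xi_{k,i}|\mathbf 1_{\mathcal G}\big]\le K\big(\varepsilon(t_k)+\varepsilon+1/N\big).$$

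**Step 4: Discrete Grönwall inequality.** We have
$$x_k=x_0+\sum_{n<k}\tau_n\big(s(x_n,t_n)+\xi_n\big)+\mathcal M_k,$$
where the martingale $\mathcal M$ collects the terms $\tau_nc_j\zeta_i\mathbf e_i$. It vanishes when $\zeta=0$. In general, Doob's inequality gives $\mathbb E\max_k|\mathcal M_k|\le K/\sqrt N$. On $\mathcal G$, Grönwall's inequality yields
$$\max_k|x_k-X(t_k)|\le K\Big(\frac1N\sum_n|\xi_n|+\max_k|\mathcal M_k|+\frac1N\Big).$$
Taking expectations completes the proof. ∎

### 5.3 Necessity of the Extra Coordinate: Proof of Theorem 3

Lemma 6 shows that an arbitrarily small change of the network disables all adaptive calls of the sampler. What remains is a set $F$ of queries $y_j(z)$ that depend only on the seed, and an output map $H(z,\mathbf g)$, where $\mathbf g=(g_j)_{j\in F}$ lists their answers.

**Proof of (a).** Apply Lemma 6 to the true score, with tolerance $\epsilon/2$. If $H$ depends on $\mathbf g$, the output lies with probability at least $1-\epsilon/2$ in a set of $p_\delta$-measure at most $\epsilon/2$. The TV error is then at least $1-\epsilon$.

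Otherwise, for each of the two targets, the output law is within $\epsilon/2$ of the same law, that of $H(z)$. The triangle inequality gives the claim.

**Proof of (b). Step 1: The target.** Let $n=\lfloor d/2\rfloor$ and $M=\lceil e^{n/16}\rceil$. Draw $\theta,\xi_1,\dots,\xi_M$ independently and uniformly from $\{\pm1\}^n$. Let $p_0$ be the law of $(\theta,\xi_l)$ for a uniform index $l$, with a zero coordinate appended if $d$ is odd. Write $y'$ for the first $n$ coordinates of $y$.

At the levels used by the sampler, define a network $f$ as follows. At all other levels, set $f=s$.

- For $t\ge32$, let $f$ be the score obtained when the second block is uniform on the whole cube $\{\pm1\}^n$.
- For $t<32$, let $f=s\,\mathbf 1_V$, where $V=\{y:\langle\theta,y'\rangle>\sqrt n\,|y'|/27\}$.

**Step 2: Accuracy at high noise.** Let $t\ge32$. Let $\varphi_t$ be the density of $\mathcal N(0,tI_n)$, and let $\mu(y)$ be the posterior mean for the uniform law on the cube. Two posterior means of the second block differ by at most $2\sqrt n$. Tweedie's formula therefore bounds the error of $f$ by
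$$\varepsilon(t)^2\le\frac{2\sqrt n}t\int\Big|\frac1M\sum_l\varphi_t(y-\xi_l)\big(\xi_l-\mu(y)\big)\Big|\,dy .$$
For fixed $y$, the summands are independent and centered. Using Cauchy–Schwarz and $\int\varphi_t(y-\xi)^2/\varphi_t(y)\,dy=e^{n/t}$,
$$\mathbb E\,\varepsilon(t)^2\le\frac{4n}t\sqrt{e^{n/t}/M}\le ne^{-n/64}.$$

**Step 3: Accuracy at low noise.** Let $t<32$. Under $p_t$, we have $\langle\theta,y'\rangle\ge n/2$ and $|y'|\le13\sqrt n$, except with probability $2e^{-n/256}$. These two inequalities imply $y\in V$. Hence
$$\varepsilon(t)^2\le(\mathbb E|Z|^4)^{1/2}\,p_t(V^c)^{1/2}\le3de^{-n/512}.$$
Take $c=10^{-4}$. Markov's inequality and a union bound over the at most $e^{cd}$ levels show that $f$ has error at most $e^{-cd}/2$ at every level, with probability $1-o(1)$.

**Step 4: The remaining queries reveal no codeword.** The points $y_j(z)$, $j\in F$, are independent of $\theta$. By Hoeffding's inequality, each lies in $V$ with probability at most $e^{-n/1458}$. With probability $1-o(1)$, none does.

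On that event, $H$ evaluated at the answers of $f$ equals a point $H^*(z,\theta)$ that does not depend on $\xi_1,\dots,\xi_M$. If a point is within $\sqrt n/2$ of $(\theta,\xi_l)$, the signs of its second block differ from $\xi_l$ in at most $n/4$ places. For a point independent of $\xi_l$, this has probability at most $e^{-n/8}$. Since $Me^{-n/8}=o(1)$, both $H^*$ and $\Pi H^*$ are farther than $\sqrt n/2$ from $\operatorname{supp}p_0$, with probability $1-o(1)$.

**Step 5: Conclusion.** By averaging, fix $\theta,\xi_1,\dots,\xi_M$ so that $f$ is accurate and the conclusions of Step 4 hold with probability at least $0.95$ over $z$. Apply Lemma 6 to $f$ with a sufficiently small tolerance. Since $\sqrt n/2>R/3$ for large $d$, the theorem follows. ∎

## 6 Discussion and Limitations

**Cost.** One step uses $4md$ calls, so constant TV accuracy takes $\tilde O(d^{5/2})$ calls. Stochastic samplers are cheaper and can avoid the factor $\sqrt d$ in front of $\varepsilon$ [6, 7]. We determine the least seed dimension for analytic samplers, but not the least number of calls at that dimension.

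**Scope of the lower bound.** Some restriction on the sampler is necessary in Theorem 3, since a measurable map can extract unlimited fresh noise from the digits of one coordinate. Our class excludes data-dependent branching and rounding. The networks constructed in the proof vary on very fine scales, which is consistent with positive results that bound their derivatives [10, 11].

**Trajectories and routing.** The constant in Theorem 2 contains a Grönwall factor of the true score, as in [1]. Only the distributional bounds have polynomial constants. Greedy top-1 routing defines a Borel network, so Theorem 1 applies to it, but its $L^2$ error need not be small.

## 7 Conclusion

A deterministic solver for the probability flow can converge under the error that score matching controls, with no assumption on derivatives of the network. It suffices to add one coordinate and move only in directions that leave the current query point fixed. Among analytic samplers, that coordinate cannot be removed. For decentralized models, the result gives polynomial guarantees in terms of the experts' own losses and the router's cross-entropy, for any number of experts.

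## Impact Statement

This work is mathematical and uses no data or human subjects.

## Appendix A: Properties of Score Functions

Appendices A and B use the normalization of Section 5.1. Thus $x=X_0+Z$, $w\sim\gamma$ is independent, and $r=\eta$. Expanding the Gaussian kernel gives
$$\frac{p(x+h\mathbf e_i)}{p(x)}=\mathbb E\big[e^{-hZ_i-h^2/2}\mid x\big].\tag{4}$$

**Lemma 1 (Moment Bounds).**

(a) For $q\le8$, the functions $s_i$, $\partial_is_i$ and $\partial_i^2p/p$ have $\|\cdot\|_q\le C$. With $\Delta_{<i}=\sum_{i'<i}\partial_{i'}^2$, the functions $\Delta_{<i}p/p$ and $\partial_i\Delta_{<i}p/p$ have $\|\cdot\|_q\le C\sqrt d$.

(b) For $n\ge3$, $\|\partial_i^{n-1}s_i\|_4\le(2n^{3/2})^n$.

(c) For $\tau\le1/4$, $\|p_{1-2\tau}-p+\tau\Delta p\|_{L^1}\le Cd\tau^2$.

*Proof.* (a) Put $S=\sum_{i'<i}(Z_{i'}^2-1)$. The functions $s_i$, $\partial_i^2p/p$, $\Delta_{<i}p/p$ and $\partial_i\Delta_{<i}p/p$ are the conditional expectations, given $x$, of $-Z_i$, $Z_i^2-1$, $S$ and $-Z_iS$. Apply Jensen's inequality, the bound $\mathbb ES^8\le Cd^4$, and the identity $\partial_is_i=\partial_i^2p/p-s_i^2$.

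(b) By (4), $\partial_i^n\log p$ is, up to sign, the $n$-th conditional cumulant of $Z_i$. The moment–cumulant formula and Hölder's inequality bound it by $\sum_\sigma(|\sigma|-1)!\;\mathbb E[|Z_i|^n\mid x]$, where $\sigma$ ranges over partitions of $\{1,\dots,n\}$. The sum of the coefficients is at most the number of ordered partitions, hence at most $n^n$. Finally, $(\mathbb E|Z_i|^{4n})^{1/4}\le(4n)^{n/2}$.

(c) We have $\partial_tp_t=\frac12\Delta p_t$. For the Gaussian kernel $\varphi_t$ on $\mathbb R^d$,
$$\frac{\partial_t^2\varphi_t}{\varphi_t}(y)=\frac{(|y|^2/t-d)^2}{4t^2}+\frac d{2t^2}-\frac{|y|^2}{t^3}.$$
Hence $\|\partial_t^2p_t\|_{L^1}\le\|\partial_t^2\varphi_t\|_{L^1}\le2d/t^2$, and Taylor's formula applies. ∎

**Lemma 2 (Shifted Queries).** Let $|\theta|\le m$, and let $Y=x+\theta\eta w\mathbf e_i$ or $Y=x+\theta\eta\mathbf e_i$. For every Borel $f$ and $q\ge2$,
$$\|f(Y)\|_{3q/4}\le2\|f\|_{L^q(p)} .$$

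*Proof.* By (4) and Jensen's inequality, $\mathbb E_p(p(x)/p(x+h\mathbf e_i))^3\le e^{6h^2}$. Put $D=p(x)/p(Y)$. Since $m\eta\le1/200$, averaging over $w$ gives $\mathbb ED^3\le2$. Translation in $x$ gives $\mathbb E[|f(Y)|^q/D]=\int|f|^qp$. By Hölder's inequality,
$$\mathbb E|f(Y)|^{3q/4}\le\Big(\int|f|^qp\Big)^{3/4}(\mathbb ED^3)^{1/4}.\qquad∎$$

## Appendix B: Properties of the Lifted Velocity Field

Direct computation gives
$$\frac{\mathcal A_\alpha\rho}\rho=c_j\Big(s_i(x)+\frac w{j\eta}\Big)\ \text{ for a shear},\qquad\frac{\mathcal A_\alpha\rho}\rho=\frac{c_j}{j\eta}(1-w^2)\ \text{ for a dilation}.\tag{5}$$

**Lemma 3 (Velocity Field Decomposition).** For every $i$,
$$\Big\|\sum_{\alpha\in\mathcal B_i}\phi_\alpha-\partial_i^2\rho\Big\|_{L^1}\le Ce^{-m},\qquad\Big\|\sum_jc_js_i(x+j\eta w\mathbf e_i)-s_i(x)\Big\|_1\le Ce^{-m}.$$

*Proof.* **Step 1: Finite differences.** For smooth $f:\mathbb R\to\mathbb R$, put
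$$R_0f=\sum_jc_jf(j)-f(0),\qquad R_1f=\sum_j\frac{c_j}jf(j)-f'(0).$$
Up to sign, $\binom{2m}mR_0f$ is the $2m$-th central difference of $f$ at zero. That difference equals $\mathbb Ef^{(2m)}(U)$, where $U$ is a sum of $2m$ independent uniform variables on $[-\frac12,\frac12]$.

Since $\sum_jc_j/j=0$, we have $R_1f=R_0\tilde f$ with $\tilde f(\theta)=\int_0^1f'(\sigma\theta)\,d\sigma$. Let $U'$ be $U$ times an independent uniform variable on $[0,1]$. Then $|U|,|U'|\le m$ and
$$|R_0f|\le\mathbb E|f^{(2m)}(U)|,\qquad|R_1f|\le\mathbb E|f^{(2m+1)}(U')|.\tag{6}$$

**Step 2: The remainder.** For $\lambda\in\{w,1\}$, let $f_\lambda(\theta)=s_i(x+\theta\eta\lambda\mathbf e_i)$. By (5) and $\partial_i^2\rho/\rho=s_i^2+\partial_is_i$,
$$\frac1\rho\Big(\sum_{\alpha\in\mathcal B_i}\phi_\alpha-\partial_i^2\rho\Big)=s_i(x)\,R_0f_w+\frac w\eta\,R_1f_w+\frac{1-w^2}\eta\,R_1f_1 .$$
Apply (6), and then Hölder's inequality with each factor in $L^3$. Put $n=2m+2\le4m$. The polynomial factors in $w$ have norm at most $C(3n)^{n/2}$. By Lemmas 1(b) and 2, the shifted derivatives of $s_i$ have norm at most $2(2n^{3/2})^n$. Each of the three terms, and $R_0f_w$ itself, therefore has $\|\cdot\|_1$ at most
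$$C\eta^{2m}(56m^2)^{2m+2}\le Cm^4(0.28)^{2m}\le Ce^{-m}.\qquad∎$$

**Lemma 4 (Transport with a Measurable Speed).** Fix $\alpha$ and omit it from the notation. For Borel $g:\mathbb R^d\to\mathbb R$, let $S^\tau f$ be the pushforward of a signed density $f$ under the time-$\tau$ flow of $g(Y)W$. For smooth integrable $f$ and any Borel $\tilde g$,
$$\|S^\tau f-f\|_{L^1}\le\tau\|g(Y)\mathcal Af\|_{L^1},$$
$$\|S^\tau f-f+\tau\tilde g(Y)\mathcal Af\|_{L^1}\le\tau\|(g-\tilde g)(Y)\mathcal Af\|_{L^1}+\frac{\tau^2}2\|(g\tilde g)(Y)\mathcal A^2f\|_{L^1}.$$

*Proof.* The change of variables $(x,w)\mapsto(Y,w)$ preserves Lebesgue measure. On each line $\{Y=y\}$, both $g(Y)$ and $\tilde g(Y)$ are constant, the flow is affine in $w$, and $\mathcal A$ differentiates only along the line. By Fubini's theorem, $S^\theta$ acts line by line and is an isometry of $L^1$. On each line,
$$\partial_\theta S^\theta f=-S^\theta(g\mathcal Af),\qquad
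\partial_\theta\big[S^{\tau-\theta}(f-\theta\tilde g\mathcal Af)\big]=S^{\tau-\theta}\big[(g-\tilde g)\mathcal Af-\theta g\tilde g\mathcal A^2f\big].$$
Integrate over $\theta\in[0,\tau]$ and take $L^1$ norms. ∎

**Lemma 5 (Operator Bounds).** For $\alpha,\beta\in\mathcal B_i$,
$$\|\mathcal A_\alpha\rho/\rho\|_8\le Cm^2,\qquad\|\mathcal A_\alpha\mathcal A_\beta\rho/\rho\|_8\le Cm^4,\qquad\|\mathcal A_\alpha\Phi_\alpha/\rho\|_3\le Cm^5\sqrt d .$$

*Proof.* Each $\mathcal A_\alpha$ is a linear combination of $\partial_i$, $\partial_w$ and $f\mapsto\partial_w(wf)$, with coefficients at most $1/\eta=200m^2$ in absolute value. The two operators in $w$ contribute only polynomial factors in $w$. Lemma 1(a) thus gives the first two bounds, and also $\|\mathcal A_\alpha\Delta_{<i}\rho/\rho\|_3\le Cm^2\sqrt d$.

By the product rule,
$$\mathcal A_\alpha\phi_\beta=s_i(Y_\beta)\,\mathcal A_\alpha\mathcal A_\beta\rho+(\partial_is_i)(Y_\beta)\,\big(W_\alpha(Y_\beta)_i\big)\,\mathcal A_\beta\rho,$$
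and Definition 1 gives $|W_\alpha(Y_\beta)_i|\le2m(1+|w|)$. By Lemmas 1 and 2, both $s_i(Y_\beta)$ and $(\partial_is_i)(Y_\beta)$ have $\|\cdot\|_6\le C$. Hölder's inequality gives $\|\mathcal A_\alpha\phi_\beta/\rho\|_3\le Cm^4$. There are at most $4m$ such terms in $\Phi_\alpha$. ∎

## Appendix C: Analytic Samplers with a $d$-Dimensional Seed

We use two standard facts. The zero set of a nonzero real-analytic function is Lebesgue-null. The set of critical values of a smooth map $\mathbb R^d\to\mathbb R^d$ is Lebesgue-null (Sard's theorem).

**Lemma 6 (Loss of Adaptivity).** For every analytic sampler with seed dimension $d$, there are a subset $F$ of its calls and analytic maps $y_j(z)$, $j\in F$, and $H(z,\mathbf g)$, $\mathbf g\in(\mathbb R^d)^F$, with the following property.

Let $p_0$ be a data law, let $f$ be a network with $f(\cdot,t)\in L^2(p_t)$ for all $t$, and let $\delta,\epsilon>0$. Put $\mathbf g^f(z)=(f(y_j(z),u_j))_{j\in F}$. Then there are a network $\hat s$ with $\sup_t\sqrt t\,\|\hat s-f\|_{L^2(p_t)}\le\epsilon$ and a set $A$ with $p_\delta(A)\le\epsilon$ such that, with probability at least $1-\epsilon$:

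1. the output under $\hat s$ equals $H(z,\mathbf g)$ for some $\mathbf g$, and is within $\epsilon$ of $H(z,\mathbf g^f(z))$;
2. if $H$ depends on $\mathbf g$, the output lies in $A$.

*Proof.* **Step 1: A formal run.** Go through the calls in order, assigning a formal answer to each. The query of call $j$ is then an analytic function $y_j(z,\mathbf g)$ of the seed and of the variables introduced so far. Use the first of the following cases that applies.

- If $y_j$ depends on $\mathbf g$, the call is *steerable*. Its answer is $0$.
- If $\det D_zy_j\equiv0$, the call is *degenerate*. Its answer is $0$.
- If an earlier free call has the same level and the same query map, the call is *repeated*. Its answer is that call's answer.
- Otherwise the call is *free*. Its answer is a new variable $g_j$.

Let $F$ be the set of free calls, and let $H$ be the resulting output. These depend only on the sampler.

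Let $\mathcal P$ consist of the steerable query maps, together with $H$ if it depends on $\mathbf g$. For each $\Psi\in\mathcal P$, fix $j(\Psi)\in F$ with $D_{g_{j(\Psi)}}\Psi\not\equiv0$.

**Step 2: A small open set.** Each free query map has nonzero Jacobian almost everywhere, so its law is absolutely continuous. Consider the union of the images of the degenerate maps and of all hyperplanes $\{x_i=q\}$ with $q\in\mathbb Q$. This set is null. By outer regularity, it has an open neighborhood $A$ for which all of the following are as small as we wish:

- the measure $p_\delta(A)$;
- the norms $\|f\mathbf 1_A\|_{L^2(p_{u_j})}$, for $j\le Q$;
- the probability that some free query lies in $A$.

Choose a compact set $\mathcal K$ of seeds, of probability close to one, on which the free query maps have nonzero Jacobians and free queries at equal levels are distinct. By compactness, each free query map is finite-to-one on $\mathcal K$, and free queries at equal levels are uniformly separated. At each level, cover the free queries from $\mathcal K$ by finitely many disjoint Borel *cells*, small enough that no seed in $\mathcal K$ has two free queries in one cell.

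**Step 3: Preserving open conditions.** We modify $f$ finitely many times, with arbitrarily small total change in supremum norm. Let $\mathbf g(z)$ denote the current free answers. The free query points never move.

All conditions below are open conditions on $\mathbf g(z)$. A seed that satisfies finitely many of them has a positive margin. By making each modification small enough, we therefore preserve all earlier conditions outside a set of seeds of arbitrarily small probability. We discard those seeds. The first condition, which holds initially, is
$$|H(z,\mathbf g(z))-H(z,\mathbf g^f(z))|<\epsilon .$$

The first modification adds, on each cell, an independent vector drawn uniformly from a small ball. Given $z\in\mathcal K$, the vector $\mathbf g(z)$ now has a density. By Fubini's theorem, we can fix the added vectors so that
$$D_{g_{j(\Psi)}}\Psi(z,\mathbf g(z))\ne0\quad\text{for all }\Psi\in\mathcal P\text{ and almost every }z\in\mathcal K.\tag{7}$$

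**Step 4: Steering.** Consider in turn each $\Psi\in\mathcal P$ and each cell $B$ at level $u_j$, where $j=j(\Psi)$. For a remaining seed $z$ with $y_j(z)\in B$, a modification on $B$ changes only the variable $g_j$.

By (7), the map sending $h\in\mathbb R^d$ to the value of $\Psi$ with $g_j$ replaced by $g_j+h$ is analytic and nonconstant. One of its coordinates is therefore nonconstant on every ball, and takes a rational value there. Hence the set of $h$ that put $\Psi$ in $A$ is open and dense.

A point $y\in B$ is the $j$-th query of only finitely many remaining seeds. The intersection of their sets of admissible $h$ is still open and dense. Add to the network at $y$ the first sufficiently small rational vector in this intersection, in a fixed enumeration. This choice is Borel, because a locally injective continuous map sends Borel sets to Borel sets.

After finitely many rounds, every remaining seed satisfies $\Psi(z,\mathbf g(z))\in A$ for all $\Psi\in\mathcal P$.

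**Step 5: The actual run.** At the levels $u_1,\dots,u_Q$, let $\hat s$ equal the modified network outside $A$ and $0$ on $A$. At other levels, let $\hat s=f$. Steps 2 and 3 make $\hat s$ as close to $f$ as required.

Take a remaining seed whose free queries avoid $A$. By induction over the calls, the actual run agrees with the formal run. Free and repeated calls receive their formal answers. Degenerate and steerable queries lie in $A$ and receive $0$. The output is thus $H(z,\mathbf g(z))$, which satisfies both conclusions. The excluded seeds have total probability at most $\epsilon$ when the finitely many tolerances above are small enough. ∎
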